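# Multiagent Learning in the Presence of Typical Memory-Bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory-bounded agent chooses its action as a function of the last $K$ joint-actions. Existing algorithms learn a best response to such an agent by visiting all of its $N_K$ feasible histories. This article asks how much of that exploration is needed against a *typical* agent, one drawn uniformly from all deterministic agents of memory size $K$.

We answer the question for every two-player matrix game with a common action set. As $K$ grows, the best achievable return becomes a staircase with three levels. Before $N_K^{5/16}$ time steps, no learner gains anything from the opponent's predictability. Just after that point, a new algorithm called Cycle Learning by Synchronization (CyLeS) achieves an explicit higher return, which no learner can exceed before $N_K^{1/2}$ steps. Just after $N_K^{1/2}$ steps the best response is achievable. Both exponents are exact. In particular, learning a best response takes $N_K^{5/16+o(1)}$ steps in Rock-Paper-Scissors and $N_K^{1/2+o(1)}$ steps in the Prisoner's Dilemma.

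**Keywords:** Multiagent Learning, Memory-bounded agents, Average-case sample complexity

## 1. Introduction

An agent that shares its environment with others can often earn much more than its security value, provided that it learns how they react to it. Multiagent Learning (MAL) commonly studies this problem in repeated matrix games. A standard class of opponents there is that of *memory-bounded* agents, whose behavior depends only on the last $K$ joint-actions.

Playing against such an agent amounts to acting in an unknown Markov Decision Process (MDP) whose states are the $N_K$ feasible histories of size $K$. The CMLeS algorithm of Chakraborty and Stone (2013) approaches the best response by visiting each of these histories sufficiently often. Its guarantee, like later ones, is a worst-case guarantee. It does not say whether exhaustive exploration is needed against most agents or only against a few contrived ones.

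The goal of this article is to settle that question for deterministic agents. Against all but a vanishing fraction of them, learning goes through three regimes.

- **No exploitation.** Before $N_K^{5/16}$ steps, no learner does better than it would against an opponent playing uniformly at random.
- **Partial exploitation.** Between $N_K^{5/16}$ and $N_K^{1/2}$ steps, the best achievable return is a constant $\rho$ given by an explicit formula. In some games this is already the best response.
- **Best response.** After $N_K^{1/2}$ steps, the best response is achievable in every game.

These results go beyond the state of the art in two ways.

1. The guarantees of PCM(A) (Powers et al., 2007), CMLeS and MRBEAR (Masoumian and Wright, 2024) need a number of steps at least linear in $N_K$. Our learners, which address typical rather than worst-case agents, see a vanishing fraction of the histories.
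2. Our lower bounds match, and they hold against almost all agents. The usual birthday argument gives only $N_K^{1/4}$, the time at which histories begin to repeat.

The article proceeds as follows. Section 2 introduces the setting, Section 3 proves the lower bounds, and Section 4 presents the algorithms. Section 5 combines them, Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Background and Concepts

This section fixes the model and the notation.

A learner and an opponent $o$ share an action set $A$ of size $q\ge2$. The learner's payoff is $u:A\times A\to[0,1]$. We call a joint-action $(x,y)$ a *letter*, with $x$ its *action* and $y$ its *reply*. A *state* is a word of at most $K$ letters, and it is *full* if it has exactly $K$. The state $s\cdot\omega$ is obtained by appending the word $\omega$ to $s$ and keeping at most the last $K$ letters. We write
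$$Q=q^K,$$
so there are $Q^2$ full states and fewer than $2Q^2$ states.

**DEFINITION 1.** *Typical agent:* The replies $\pi_o(s)$, over all states $s$, are independent and uniform in $A$. They are drawn once and then stay fixed. Play starts at the empty word $s_0$, and $s_{t+1}=s_t\cdot(x_t,\pi_o(s_t))$, where $x_t$ is the learner's action.

The induced MDP is a directed graph $G$ with an edge $s\to s\cdot(x,\pi_o(s))$ of payoff $u(x,\pi_o(s))$ for each $s$ and $x$. Paths and cycles are always simple, while walks may repeat states. The number of full states reachable from $s_0$ is $N_K$. Lemma 4.2 will show that $N_K=Q^{2-o(1)}$.

**DEFINITION 2.** *Returns:* $U_T$ is the learner's average payoff over the first $T$ steps. The best response return $U^*$ is the largest mean payoff of a cycle reachable from $s_0$. Two further returns depend only on the game:
$$\mu=\max_x\frac1q\sum_y u(x,y),\qquad \rho=\inf_{\beta>0}\frac1\beta\ln\Big(\frac1q\sum_{x,y}e^{\beta u(x,y)}\Big).$$

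A learner may randomize and may know $u$, $K$ and $T$, but not $\pi_o$. Probabilities are over $\pi_o$ and the learner's random bits. The game and the parameters $\varepsilon,\gamma,\eta>0$ are fixed while $K\to\infty$. "W.h.p." means with probability tending to 1, and $\tilde O$ hides factors polynomial in $K$. Unless stated otherwise, $T=\lceil Q^\gamma\rceil$, and the *visited* states are $s_0,\dots,s_T$.

**DEFINITION 3.** *Runs:* A time $t$ is *fresh* if $s_t$ has not occurred before. If $t\ge1$ is fresh, then $s_{t-1}$ is the *parent* of $s_t$, and ancestors are defined accordingly. A *run* is a maximal interval of fresh times. An edge is *plain* if it equals $s_t\to s_{t+1}$ with $t$ and $t+1$ in one run.

At time $t$, call a state *hidden* if it is not among $s_0,\dots,s_{t-1}$. Given the history, the replies at hidden states are independent and uniform. This yields the *guessing principle*: if a rule uses the history to guess the reply at some fresh times, then with probability at most $q^{-n}$ it makes at least $n$ guesses and the first $n$ are right.

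For a full state $z$ and $0\le d\le K$, write $s\to_d z$ if the last $K-d$ letters of $s$ are the first $K-d$ letters of $z$. Exactly one word of $d$ letters then leads from $s$ to $z$, though $\pi_o$ need not supply its replies.

**DEFINITION 4.** *Link:* A link is a triple $(s,d,z)$ with $s$ and $z$ visited, $1\le d\le K$ and $s\to_d z$, such that $z$ is not reached from $s$ by $d$ plain edges. Its *weight* is $q^{-d}$. The total weight of all links is $W$.

Every non-plain edge that the learner traverses is a link with $d=1$. So there are at most $qW$ such edges, and at most $qW+1$ runs.

## 3. Limits on Every Learner

Throughout this section we fix the learner's random bits. All bounds are uniform over learners.

### 3.1. Collisions are scarce

A learner can use what it knows only by returning to states that it has seen. The next three lemmas limit its ability to arrange such returns.

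**LEMMA 3.1.** *Let $\gamma<1$. With probability $1-O(1/Q)$, every word of length $L\le K$ is a suffix of only $\tilde O(1+Tq^{-L})$ visited states. In that case every full state $z$ satisfies*
$$\sum_{d=0}^K q^{-d}\,\#\{s\text{ visited}:s\to_d z\}=\tilde O(1).\tag{1}$$

*Proof.* Fix a word $\omega$ of length $L\ge1$. The *chain* of a visited state ending in $\omega$ consists of its $L$ nearest ancestors. A state and its position in a chain determine the chain, so each chain meets at most $L^2$ chains. Among $rL^2$ chains there are therefore $r$ disjoint ones.

Given the first-visit times of their oldest states, we can guess the replies at all $rL$ states by reading $\omega$. So $r$ disjoint chains exist with probability at most $\binom{T+1}{r}q^{-rL}$. For $r=\lceil6qK(1+Tq^{-L})\rceil$ this is at most $Q^{-3}$. A union bound over $\omega$ proves the first claim. Equation (1) follows because $T\le Q$. □

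**LEMMA 3.2.** *The expected number of cycles of length at most $K$ that contain a visited state is at most $K(T+1)/Q$.*

*Proof.* Let $v$ be the first visited state of a cycle of length $\ell\le K$, and let $v'$ be its $(K-\ell)$-th ancestor. The word $v$ has period $\ell$. Hence the last $\ell$ letters of $v'$ determine both the path to $v$ and the cycle. Together these prescribe the replies at $K$ distinct states, all hidden when $v'$ is first visited. Each choice of that time and of $\ell$ thus contributes at most $1/Q$. □

**LEMMA 3.3.** *Let $\gamma<1$. With probability $1-O(K^{-5})$, we have $W=\tilde O(1+T^2/Q)$.*

In other words, no learner produces many more collisions than a random walk on $Q$ states. The proof is in Appendix A.

### 3.2. The first plateau

The main step is to show that the learner cannot close a short cycle. Its proof is in Appendix B.

**LEMMA 3.4.** *Let $\gamma<5/8$. W.h.p. no cycle of length at most $Q^{1/4}$ consists entirely of visited states.*

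**THEOREM 3.5.** *If $\gamma<5/8$, then every learner has $U_T\le\mu+\varepsilon$ w.h.p.*

*Proof.* At a fresh time the conditional expected payoff is at most $\mu$. By the Azuma–Hoeffding inequality, a given interval of $n$ times is entirely fresh and pays more than $(\mu+\varepsilon/2)n+K^2$ with probability at most $e^{-4\varepsilon K^2}$. W.h.p. no interval does so.

A path or cycle made of traversed edges has at most $qW$ non-plain edges. These cut it into at most $qW+1$ pieces, each of which is an interval of a run. If its length is $\ell$, its payoff is therefore at most
$$(\mu+\varepsilon/2)\ell+(qW+1)(K^2+1).$$
By Lemma 3.3 the last term is both $o(Q^{1/4})$ and $o(T)$. The learner's walk decomposes into cycles and one path, and by Lemma 3.4 each of the cycles is longer than $Q^{1/4}$. Summing over the decomposition proves the theorem. □

### 3.3. The second plateau

**LEMMA 3.6.** *W.h.p. every path of $G$ with $\ell$ edges pays at most $(\rho+\varepsilon)\ell+K^2$. The probability that some cycle longer than $\ell_0$ has mean payoff above $\rho+\varepsilon$ is $O(e^{-c\ell_0})$, where $c>0$ does not depend on $K$.*

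*Proof.* Choose $\beta>0$ with $\frac1q\sum_{x,y}e^{\beta u(x,y)}\le e^{\beta(\rho+\varepsilon/2)}$. At most $q^\ell e^{-\beta a-\beta\varepsilon\ell/2}$ words of length $\ell$ pay more than $(\rho+\varepsilon)\ell+a$.

A path is determined by its start and its word, and a cycle by its word alone. Either is present with probability $q^{-\ell}$. Take a union bound, with $a=K^2$ for paths and $a=0$ for cycles. □

**THEOREM 3.7.** *If $\gamma<1$, then every learner has $U_T\le\rho+\varepsilon$ w.h.p.*

*Proof.* Decompose the learner's walk into cycles and one path. By Lemma 3.2, w.h.p. all the cycles are longer than $K$. Apply Lemma 3.6 with $\varepsilon/2$ and $\ell_0=K$. □

## 4. Cycle Learning by Synchronization (CyLeS)

We now match both bounds. Section 4.1 presents CyLeS, Section 4.2 frees it from the start state and from knowing $K$, and Section 4.3 uses it as a subroutine to obtain the best response.

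### 4.1. High level idea behind CyLeS

CyLeS builds one profitable closed walk and repeats it forever. In $T$ steps it can afford about $R=T^2/Q$ returns to known territory, and it turns them into *resets*.

With $R$ resets it can find a profitable path of length about $R$ by trial and error. It must then join the end of that path to its beginning by a detour shorter than the path. To do so, it merges about $R$ walks of length about $R$ into a funnel that drains into the beginning. It then sends about $R$ walks of the same length out from the end. These two sets of $R^2$ states meet when $R^4\approx Q$, that is, when $T\approx Q^{5/8}$.

Fix an action $0\in A$. A *probe* consists of $K$ uniformly random actions followed by $K$ zeros. Its *endpoint* is the state it reaches. The parameters are
$$r=\lceil Q^{3/8}\rceil,\qquad\lambda=\lceil Q^{1/4}\rceil,\qquad n=\lceil Q^{1/4+\eta}\rceil,\qquad T_0=\lceil Q^{5/8+2\eta}\rceil,$$
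together with a block length $b$ that depends only on $u$ and $\varepsilon$.

**Algorithm 1: CyLeS**

1. *Build a way home.*
   - Make $2r$ probes. Let $Z$ be the set of their endpoints, and call the last one *home*.
   - While $|Z|<Q^{5/8}$, make $n$ batches of $2r$ probes. A batch is *lucky* if one of its last $r$ endpoints is in $Z$. Replace $Z$ by the set of the first $r$ endpoints of all lucky batches.
   - From now on, to *reset* to a state, probe until an endpoint lies in $Z$. Then replay recorded actions to reach home, and from there the desired state.
2. *Build a funnel.*
   - Repeat $\lambda$ times: reset to home and make $\lambda$ probes. Let $F$ be the set of all these endpoints, and let $e_1,\dots,e_\lambda$ be the final ones.
   - Set $f=e_1$. For $k=2,\dots,\lambda$, replace $f$ by $\mathrm{Sync}(f,e_k)$.
3. *Build a profitable walk.* From $f$, play $K$ random actions. Then repeat $n$ times: using resets, try all $q^b$ blocks of $b$ actions from the current end, and append the block that pays most. Call the final state $g$.
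4. *Close the walk.* Repeat at most $n$ times: reset to $g$ and make $\lambda$ probes. As soon as an endpoint lies in $F$, output the closed walk $f\to g\to F\to f$.

The subroutine $\mathrm{Sync}(s,s')$ makes up to $K^3$ attempts. An attempt plays independent random sequences of $K$ actions from $s$ and from $s'$, reaching $v$ and $v'$. Using resets, it searches breadth-first through the action sequences that draw identical replies from $v$ and from $v'$. It gives up after $K^4$ nodes. A sequence of length $K$ with this property leads from $v$ and $v'$ to the same state, which is returned.

CyLeS aborts if a search fails, if the output has mean payoff below $\rho-\varepsilon$, or if $T_0$ steps elapse. It also aborts if $W$, or the number of probes ending at a non-fresh time, exceeds $Q^{1/3}$.

**THEOREM 4.1.** *Let $\eta<1/100$. With probability $1-O(K^{-5})$, CyLeS ends within $T_0$ steps on a known closed walk of mean payoff at least $\rho-\varepsilon$.*

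The proof is in Appendix C.

### 4.2. Arbitrary start states and unknown memory size

**LEMMA 4.2.** *Let $P(s,z)$ be the probability, given $\pi_o$, that $2K$ uniformly random actions lead from $s$ to $z$.*

*(i) Given the replies on any set $Y$ of states, $P(s,z)$ has expectation at most $(1+K(|Y|+2K))/Q^2$.*

*(ii) W.h.p. $P(s,z)=O(K^3/Q^2)$ for all $s$ and $z$. In particular, $N_K=\Omega(Q^2/K^3)$.*

*Proof.* (i) The last $K$ actions must be those of $z$, which has probability $1/Q$. Condition on this, and number the states at which they are played $0,\dots,K-1$. With probability at most $1/Q$, all of these states are outside $Y$, are new to the walk, and give the replies of $z$.

Otherwise, let $i$ be the first state that equals a member of $Y$ or an earlier state of the walk. Each of the at most $|Y|+2K$ possibilities forces $K-i$ of the first $K$ actions to equal fixed values or earlier actions. The replies at states $0,\dots,i-1$ must also be right. So each possibility contributes at most $q^{-(K-i)}q^{-i}=1/Q$.

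(ii) Run $K$ independent walks one after another, and apply (i) to each. This gives $\mathbb E[P(s,z)^K]\le(3K^3/Q^2)^K$. By Markov's inequality, $P(s,z)>3q^5K^3/Q^2$ has probability at most $Q^{-5}$. There are fewer than $2Q^4$ pairs. □

The first $K$ steps of CyLeS produce a uniform full state, independent of the replies at full states. A learner in any situation can instead play $2K$ random actions and treat its current state as those first $K$ steps. On the event in Lemma 4.2(ii), this multiplies the failure probability by at most $O(K^3)$. So CyLeS succeeds w.h.p. after any earlier play.

It follows that CyLeS need not know $K$. It can try the memory sizes $k=1,2,\dots$ in this way, and repeat any output for as long as the replies are as predicted. Each completed repetition has mean payoff at least $\rho-\varepsilon$. W.h.p. all other steps number $O(T_0)$.

### 4.3. Achieving the best response

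By Lemma 3.6, only very short cycles can beat $\rho$. The learner can search for these directly.

Fix a word $\omega$ of length $\ell$ that is not a power of a shorter word. Let $C_\omega$ be the set of the $\ell$ full states that occur in $\omega\omega\omega\cdots$, and let $m=\lceil12\log_qK\rceil$. An *$\omega$-attempt* consists of $4K+m$ random actions followed by the $K$ actions of a uniformly chosen member of $C_\omega$.

**LEMMA 4.3.** *W.h.p., either $C_\omega$ is unreachable from $s_0$, or from every state an $\omega$-attempt ends in $C_\omega$ with probability at least $1/\tilde O(Q)$. Moreover, with probability bounded away from zero, $\omega$ is the word of a reachable cycle.*

The proof is in Appendix D.

**THEOREM 4.4.** *If $\gamma>1$, then some learner has $U_T\ge U^*-\varepsilon$ w.h.p.*

*Proof.* Fix $\ell_0$ and $\eta<\min(\gamma-1,1/100)$. List the words $\omega$ as above that have length at most $\ell_0$ and mean payoff above $\rho$, in decreasing order of mean. For each word, make up to $Q^{1+\eta}$ attempts. On reaching $C_\omega$, go around once, and stay forever if the replies follow $\omega$. Otherwise move to the next word. If the list runs out, run CyLeS with accuracy $\varepsilon/3$ as in Section 4.2, and repeat its output. All this searching takes $o(T)$ steps.

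If $U^*\le\rho+\varepsilon/3$, either outcome is good enough. If not, Lemma 3.6 shows that an optimal cycle is on the list, except with probability $O(e^{-c\ell_0})$. By Lemma 4.3 the learner then settles on an optimal cycle w.h.p. Letting $\ell_0$ grow sufficiently slowly with $K$ completes the proof. □

## 5. Results

The preceding sections determine the learning curve at every exponent other than the two thresholds.

**THEOREM 5.1.** *Let $T=\lceil q^{\gamma K}\rceil$, so that $T=N_K^{\gamma/2+o(1)}$ w.h.p. Define*
$$V=\begin{cases}\mu&\text{if }0<\gamma<5/8,\\ \rho&\text{if }5/8<\gamma<1,\\ U^*&\text{if }\gamma>1.\end{cases}$$
*For every $\varepsilon>0$, some learner has $U_T\ge V-\varepsilon$ w.h.p., and every learner has $U_T\le V+\varepsilon$ w.h.p.*

*Proof.* Theorems 3.5, 3.7, 4.1 and 4.4 leave two claims to check.

To achieve $\mu$, play an action attaining $\mu$ at fresh times. On meeting an old state, interrupt this with a block of $K$ actions that have never been played consecutively. Such a block exists because $T<Q$. A new run begins during every completed block, so by Lemma 3.3 the blocks occupy $o(T)$ steps. The Azuma–Hoeffding inequality handles the other steps.

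For the upper bound when $\gamma>1$, decompose the walk into cycles and a path. The cycles have mean at most $U^*$, and the path obeys Lemma 3.6. Finally, Theorem 4.1 shows that $U^*\ge\rho-o(1)$ w.h.p. □

Define the *learning exponent* of a game as the infimum of those $\gamma/2$ for which, for every $\varepsilon>0$, some learner has $U_T\ge U^*-\varepsilon$ w.h.p. Let $u_{\max}$ be the largest payoff. If $\mu=u_{\max}$, one action always pays $u_{\max}$ and there is nothing to learn.

**COROLLARY 5.2.** *Suppose $\mu<u_{\max}$. The learning exponent is $5/16$ if at least $q$ joint-actions pay $u_{\max}$, and it is $1/2$ otherwise.*

*Proof.* In the first case Definition 2 gives $\rho=u_{\max}$, and Theorem 5.1 applies. In the second case, taking $\beta$ large gives $\rho<u_{\max}$. Apply Lemma 4.3 to a single letter that pays $u_{\max}$. It shows that $U^*=u_{\max}$ with probability bounded away from zero. Theorem 5.1 then gives the exponent $1/2$. □

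Table I evaluates these formulas for the two games that Chakraborty and Stone use as examples, on their payoff scales.

*Table I. Learning against a typical agent.*

| Game | $\mu$ | $\rho$ | $u_{\max}$ | Steps to a best response |
|---|---|---|---|---|
| Rock-Paper-Scissors | 0 | 1 | 1 | $N_K^{5/16+o(1)}$ |
| Prisoner's Dilemma (payoffs 3, 1, 4, 2) | 3 | ≈ 3.70 | 4 | $N_K^{1/2+o(1)}$ |

## 6. Related Work

This section places our results in the MAL literature and records the sources of the ideas that we borrow.

The closest work concerns the same learning problem in the worst case. PCM(A) (Powers et al., 2007) explores all histories of a given maximum size. CMLeS (Chakraborty and Stone, 2013) replaces that size by the true one, and also provides safety and convergence in self-play. Masoumian and Wright (2024) obtain regret bounds by model selection, and prove a minimax lower bound exponential in the memory size. These algorithms allow stochastic opponents, which we do not treat. Nguyen-Tang and Arora (2024) and Liu et al. (2026) study other notions of regret against adaptive opponents.

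In learning theory, Freund et al. (1993) studied "typical" automata, whose states are labeled at random, and learned them in time polynomial in the number of states. We take the term from them. Freund et al. (1995) gave efficient learners against structured classes of computationally bounded opponents.

Several results on random graphs are also related. A learner that always plays the same action iterates a random $K$-ary map, and Pemantle (2004) showed that such an iteration first repeats at the birthday scale. Chen et al. (2019) proved a lower bound beyond the birthday scale for finding cycles in a different family of digraphs, in a query model. Mathieu and Wilson (2012) found that the best mean-weight cycle of a random complete graph has bounded length with constant probability. Our third level reflects the same phenomenon.

The constant $\rho$ is the speed of a branching random walk (Hammersley, 1974; Kingman, 1975; Biggins, 1976). Approaching that speed by greedy search is a known idea (see Aldous, 1992). Storing walks in order to collide with them later goes back at least to Hellman (1980), and our funnel resembles the diamond structure of Kelsey and Kohno (2006). The moment argument in Lemma 4.2 follows a technique used by Bordenave et al. (2018). We are not aware of an earlier appearance of Lemma 3.3, Lemma 3.4 or the thresholds of Theorem 5.1.

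## 7. Conclusion and Future Work

We determined how long it takes to exploit a typical deterministic memory-bounded agent. The achievable return can rise only at $N_K^{5/16}$ and at $N_K^{1/2}$ steps. Which of these points yields the best response depends only on how many joint-actions attain the largest payoff.

Our results are asymptotic, and we have not optimized the factors polynomial in $K$. Three extensions remain open. The first is to unequal action sets, which includes the case of several opponents. There the search in Sync is no longer a critical branching process, and the exponents may change. The second is to stochastic agents, against whom a walk cannot be replayed exactly. The third is to combine these learning times with safety and with convergence in self-play.

## Appendix

### A. Proof of Lemma 3.3

Let $\Lambda=1+T^2/Q$. Call a full state first visited at time $t$ *deep* if the times $t-K,\dots,t$ are all fresh, and *shallow* otherwise. The proof has three steps.

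**1. Links into deep states.** Let $(s,d,z)$ be a link in which $z$ is deep and is first visited at time $\tau+K$. Put $L=K-d$ and $w_i=s_{\tau+i}$. Let $v_0,\dots,v_L=s$ be the line of ancestors of $s$, and let $\sigma$ be the first-visit time of $v_0$.

The paths $v_0,\dots,v_L$ and $w_0,\dots,w_L$ spell the same word. We have $v_L\ne w_L$ because the triple is a link, and hence $v_i\ne w_i$ for every $i$.

Fix $(\tau,\sigma,d)$, which determines the triple. For each $i<L$, consider the moment at which the second of $v_i$ and $w_i$ is first visited. Both states can then be identified from the history, and we can guess that their replies agree. These moments increase strictly with $i$, since first-visit times increase along both paths. By the guessing principle the link occurs with probability at most $q^{-L}$.

Its weight is $q^{-d}$. So the links into deep states have expected total weight at most $K(T+1)^2/Q=\tilde O(\Lambda)$.

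**2. Charges.** Call a deep state $z$ *open* at time $t$ if there is a link $(s,1,z)$ between states visited by time $t$. By step 1, the expected number of states open at time $T$ is $\tilde O(\Lambda)$.

Let $s$ be shallow and first visited at time $t$. Its *trial* is the play from $t$ until the next non-fresh time $t'$. The trial *succeeds* if $t'\le\min(t+K,T)$ and $s_{t'}$ is either open at time $t$, or shallow and first visited before $t$. If it fails, the run containing $t$ is of one of four kinds.

- It contains $T$. There is at most one such run.
- It has more than $K$ times and ends before $T$. Then $s_{t'}=s_{t''}$ for some $t''<t'$, so $K$ fresh replies repeat earlier ones. This has probability at most $1/Q$ for each pair $(t',t'')$.
- It leads to a deep state that was not open at time $t$. That state becomes open during the run, and each state becomes open only once.
- It leads to a state first visited in $[t,t')$, with $t'\le t+K$. The run then contains a whole cycle of length at most $K$, and Lemma 3.2 applies.

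The expected number of such runs is $\tilde O(\Lambda)$, and each contains at most $K$ shallow states.

For a shallow state $s$, let $c(s)$ be the probability that its trial fails, given the history at its first visit. Let $c(z)=1$ for states open at time $T$, and let $c=0$ elsewhere. We have shown that $\mathbb E\sum_zc(z)=\tilde O(\Lambda)$.

**3. Counting shallow states.** Fix the entire history. We claim that every shallow state $s$ satisfies
$$\sum_{d=0}^{K-1}q^{-d}\sum_{z:\,s\to_dz}c(z)\ge\frac12.\tag{2}$$

To see this, define an imaginary walk $S_0=s,S_1,\dots$. Restart the learner from its first visit to $s$, and replay the trial with new independent uniform replies. Every reply in a trial is given at a fresh time, so the replay fails with probability exactly $c(s)$. If it succeeds at a shallow state, replay the trial of that state in the same way, and so on. Stop at a failure, or when a trial succeeds at an open state. Note that a successful replay always ends at a state visited in the real history.

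The replies along this walk are independent and uniform. So for $d<K$, the event $S_d=z$ requires $s\to_dz$ and has probability at most $q^{-d}$. For $j\ge K$, the event $S_j=z$ has probability at most $1/Q$.

One of two things must happen. The first is that, for some $d<K$, the walk stops at an open state $S_d$ or begins a failing trial at $S_d$. This has probability at most the left side of (2). The second is that a successful trial ends at a visited state $S_j$ with $K\le j<2K$. This has probability at most $K(T+1)/Q\le1/2$. Hence (2) holds.

Now sum (2) over all shallow $s$ and apply (1). The number of shallow states is at most $\tilde O(1)\sum_zc(z)$. By (1) again, the links into any one of them weigh $\tilde O(1)$. Markov's inequality with a factor $K^5$, applied to steps 1 and 2, completes the proof. □

### B. Proof of Lemma 3.4

Lemma 3.2 excludes cycles of length at most $K$. Suppose that all states of a cycle of length in $(K,Q^{1/4}]$ get visited. We identify a moment at which an unlikely guess could have been made, and then count the possible guesses.

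**1. The critical moment.** Let $t$ be the first time by which every $K$ consecutive states of the cycle include a visited one. Then $v=s_t$ lies on the cycle and $t$ is fresh. Call a state *old* if it was visited before $t$. The cycle contains an old state, because it is longer than $K$.

Let $w$ and $z$ be the nearest old states before and after $v$, at distances $i$ and $j$. Possibly $w=z$. The choice of $t$ gives
$$w\to_iv\to_jz,\qquad1\le i,j\le K,\qquad i+j-1\ge K.$$
The $i+j-1$ states strictly between $w$ and $z$ are distinct and hidden at time $t$. They and their replies are determined by $(w,v,z,i,j)$.

**2. Outlines.** Consider the rest of the cycle, from $z$ to $w$. Consecutive old states on it are at distance at most $K$, so they form either a plain edge or a link. The $d-1$ states inside such a link are hidden, and the link determines them and their replies.

The *outline* of this arc records its first and last links, which may coincide. It also records the numbers of plain edges before the first link and after the last. If there is no link, it records $z$ and the length of the arc. Each state has at most one plain edge entering it and one leaving it, so an outline determines $z$ and $w$.

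Give an outline the weight $\prod q^{1-d}$, taken over its at most two links. All possible outlines together weigh
$$D=O\big(Q^{1/4}T+Q^{1/2}(W+W^2)\big).$$
Since $\gamma<5/8$, Lemma 3.3 shows that w.h.p. $D\le Q^{1-c}$ for a constant $c>0$.

**3. Candidates.** Call a distance $d$ *short* if $Tq^{d-K}\le1$. A *candidate* at a fresh time $t$ is a tuple $(w,s_t,z,i,j)$, with $w$ and $z$ old, that satisfies the display in step 1. If $i$ or $j$ is short, a candidate also includes an outline on old states with ends $z$ and $w$. We require all the intermediate states it specifies to be distinct and hidden.

The candidate is *realized* if they all have the prescribed replies. Given the history at time $t$, this has probability $q^{1-i-j}$, multiplied by the weight of the outline if there is one. Steps 1 and 2 show that our cycle yields a realized candidate.

Fix $i$ and $j$, and sum these probabilities over all times and candidates, on the event of Lemma 3.1. There are three cases.

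- *$j$ is short.* The state $v$ ends with the first $K-j$ letters of $z$. So each outline admits $\tilde O(1)$ choices of $v$, and the sum is $\tilde O(D/Q)$.
- *$i$ is short.* The $i$-th ancestor of $v$ ends with the last $K-i$ letters of $w$, so it has $\tilde O(1)$ choices. This ancestor and $i$ actions determine $v$, and the last $K-j$ of these actions can be read from $z$. So each outline admits $\tilde O(q^{i+j-K})$ choices of $v$, and the sum is again $\tilde O(D/Q)$.
- *Neither is short.* There are at most $T+1$ choices of $z$, then $\tilde O(Tq^{j-K})$ of $v$, and then $\tilde O(Tq^{i-K})$ of $w$. The sum is $\tilde O(T^3/Q^2)$.

Let $p_t$ be the sum of the conditional probabilities of all candidates at time $t$. We have shown that w.h.p. $\sum_tp_t\le\theta$ for a deterministic $\theta=o(1)$.

Each $p_t$ is determined by the history at time $t$. Hence the probability that a candidate is realized at some time $t$ with $p_0+\dots+p_t\le\theta$ is at most $\theta$. So w.h.p. no candidate is realized. □

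### C. Proof of Theorem 4.1

**1. The two counters.** By Lemma 3.3, $W=\tilde O(Q^{1/4+4\eta})$ with probability $1-O(K^{-5})$.

A probe that ends at a non-fresh time either contains the end of a run or contains no fresh time. In the latter case its $K$ random actions repeat an earlier block, which has probability at most $T_0/Q$. By Markov's inequality, the number of such probes obeys the same bound as $W$.

So the counters cause an abort with probability $O(K^{-5})$. The estimates below apply until such an abort. In particular, any $k$ probes have at least $k-Q^{1/3}$ distinct endpoints.

**2. Hitting a set.** Let $X$ be a set of at least $r$ earlier endpoints. We claim that, given the history,
$$\Pr(\text{the next probe ends in }X)\ge\frac{|X|}{10Q}.\tag{3}$$

Let $\xi_1,\dots,\xi_K$ be the random actions of the probe, and let $w$ be the state they reach. The *route* to $z\in X$ consists of the states $w\cdot z_1\cdots z_i$ for $0\le i<K$, where $z_1,\dots,z_K$ are the letters of $z$. Route state $i$ has the actions $\xi_{i+1}\cdots\xi_K0^i$.

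Call $\xi$ *clean* if these $K$ action words differ from each other and from the action words of the states after steps $1,\dots,K-1$ of the probe. For $i\le K/2$, a match with a given earlier position has probability at most $Q^{-1/2}$. For $i>K/2$ and $\xi_1,\xi_K\ne0$, a match requires more than $K/2$ consecutive zeros in $\xi$. So $\xi$ is clean with probability at least $1/4-o(1)\ge1/5$.

Call $z$ *blocked* if, for some $i$, route state $i$ equals a state $s$ such that $(s,K-i,z)$ was a link when the probe began. Such an equality prescribes $K-i$ random actions. So the expected number of blocked $z$ is at most $W$.

Suppose that $\xi$ is clean and $z$ is not blocked. Then the route states are distinct. Each is either hidden, or lies on the plain path into $z$ and has the right reply. The probe therefore ends at $z$ with conditional probability at least $1/Q$. Summing over $z$ gives at least $(|X|/5-W)/Q$, which proves (3).

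**3. The way home.** Initially $|Z|\ge r$. While $r\le|Z|<Q^{5/8}$, inequality (3) makes each batch lucky with conditional probability at least $r|Z|/(20Q)$. Over $n$ batches these bounds sum to at least $Q^\eta/20$. By the Chernoff bound, except with probability $e^{-\Omega(Q^\eta)}$, the new set has size at least
$$Q^\eta|Z|/40-Q^{1/3}\ge Q^{\eta/2}|Z|.$$

So there are $O(1/\eta)$ rounds, which take $\tilde O(Q^{5/8+\eta})$ steps. Each round adds at most $4Kr$ to the length of the recorded walks from $Z$ to home.

By (3), a reset needs more than $K^2r$ probes with probability at most $e^{-K^2/10}$. Every state to which CyLeS resets is at recorded distance $\tilde O(n)$ from home. So all resets take $\tilde O(Q^{3/8})$ steps each, except with total probability $e^{-\Omega(K^2)}$.

The outcomes of the calls to Sync and of Step 3 of the algorithm depend only on $e_1,\dots,e_\lambda$, on $\pi_o$, and on their own random bits. In the next two parts we therefore do not condition on replies seen during their resets. At any point we condition on $O(T_0)$ replies.

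**4. Synchronization.** Compare an attempt with an ideal one, in which every query of the breadth-first search receives a new uniform reply. The two can be coupled to agree until the search queries a state whose reply is already known.

In the ideal attempt, a node has $q$ children with probability $1/q$ and none otherwise. Generation $K$ has mean size 1 and second moment $1+K(q-1)$. So it is nonempty with probability at least $1/(qK)$. The tree up to generation $K$ has more than $K^4$ nodes with probability $O(K^{-3})$.

Independently of the tree, the two random sequences end in different actions with probability at least $1/2$. In that case all queried states of the same depth are distinct.

Now condition on the shape of the ideal tree. The common replies at its internal nodes remain independent and uniform. So each of the $K$ letters of a queried state has a component that is uniform given all letters of smaller depth. This component is the action within the two random sequences, and the reply within the tree. Hence a queried state equals a given previously known state, or a given state of smaller depth in this attempt, with probability at most $1/Q$.

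An attempt therefore succeeds with conditional probability at least
$$\frac1{2qK}-O(K^{-3})-\tilde O(T_0/Q)\ge\frac1{3qK}.$$
All calls to Sync succeed except with probability $e^{-\Omega(K^2)}$. They use $\tilde O(\lambda)$ resets. Each adds $2K$ steps to the funnel, so every state of $F$ has a recorded walk to $f$ of length at most $4K\lambda$.

**5. The profitable walk.** Give every node of the tree of action sequences an independent uniform reply. Let $M_b$ be the largest payoff of a sequence of $b$ actions. This is the maximum of a branching random walk whose offspring displacements are $(u(x,Y))_{x\in A}$, with $Y$ uniform. The Hammersley–Kingman–Biggins theorem states that almost surely
$$\frac{M_b}{b}\to\inf_{\beta>0}\frac1\beta\ln\mathbb E\sum_xe^{\beta u(x,Y)}=\rho.$$
By bounded convergence we can fix $b$ with $\mathbb EM_b\ge b(\rho-\varepsilon/4)$.

Again use an ideal search, in which every node queried after the $K$ random actions receives a new reply. The chosen blocks are then independent and identically distributed. By Hoeffding's inequality, their mean payoff is at least $\rho-\varepsilon/2$ except with probability $e^{-\Omega(n)}$. A chosen block equals a given word with probability at most $q^{-b}$, because that word's replies must be present.

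The search queries $O(n)$ nodes. Two nodes of equal depth differ in one of their last $b$ actions. Suppose that a node has the same state as a given node of smaller depth, or as a given previously known state. Discard its last $b$ letters. The other $K-b$ letters lie on the chosen walk, and each is prescribed by earlier letters. All but $2b$ of them belong to whole blocks or to the initial random steps. So this event has probability at most $q^{3b-K}$.

The real and ideal searches thus agree except with probability $O(nT_0/Q)=O(Q^{-1/8+3\eta})$.

**6. Closing.** We have $|F|\ge Q^{1/2}/2$. By (3), all $n\lambda$ probes miss $F$ with probability at most $e^{-Q^\eta/20}$.

The closed walk has $bn$ steps of mean payoff at least $\rho-\varepsilon/2$, and $O(K\lambda)=o(n)$ other steps. Its mean is therefore at least $\rho-\varepsilon$. CyLeS makes $\tilde O(n)$ resets in all, so it takes $\tilde O(Q^{5/8+\eta})<T_0$ steps. □

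### D. Proof of Lemma 4.3

**1. The states that lead to $C_\omega$.** The *defect* of a full state is $K$ minus the length of its longest suffix that occurs in $\omega\omega\omega\cdots$. Any occurring word of length at least $\ell$ extends uniquely in both directions. This has three consequences for $j\le m$.

- If $j\ge1$, all $q^2$ possible full predecessors of a state of defect $j$ have defect $j+1$.
- A state of $C_\omega$ has one possible full predecessor in $C_\omega$, and $q^2-1$ of defect 1.
- Different states of defect $j$ have disjoint sets of possible predecessors.

Let $D_0=C_\omega$, and let $D_{j+1}$ be the set of states of defect $j+1$ with an edge into $D_j$. From generation 1 onward, $|D_j|$ is a Galton–Watson process with offspring law $\mathrm{Bin}(q^2,1/q)$. Its law does not depend on $K$.

The Kesten–Stigum theorem states that, for a bounded offspring law of mean $q>1$, the ratio $|D_j|/q^j$ converges almost surely to a limit that is positive on survival. So w.h.p. $D_m$ is either empty or of size at least $q^{m/2}\ge K^6$.

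Let $B$ be the set of states of defect at most $m$, so that $|B|=\tilde O(1)$. A path from $s_0$ to $C_\omega$ either passes through $D_m$ or has its first full state in $B$. A given full state is reachable in exactly $K$ steps with probability $1/Q$. So w.h.p., if $C_\omega$ is reachable, then $|D_m|\ge K^6$.

From now on, fix replies on $B$ for which $|D_m|\ge K^6$.

**2. Shots.** A *shot* from $s$ chooses $\zeta\in D_m$ uniformly, plays $2K$ random actions to reach a state $w$, and then plays the actions of $\zeta$. Its route consists of the states $w\cdot\zeta_1\cdots\zeta_i$ for $0\le i<K$. The shot *hits* if it ends at $\zeta$ and the route states differ from each other and from the shot's first $2K$ states. Let $h(s)$ be the probability of a hit, given $\pi_o$. We estimate two moments of $h(s)$ for a uniformly random full state $s$.

Call route state $i$ *late* if $i\ge3K/4$, and *early* otherwise. A late state has defect exactly $m+K-i$. So it lies outside $B$, and it determines both $i$ and $\zeta$.

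Each early state, and each of the first $2K$ states, contains at least $K/4$ uniformly random actions. It therefore equals a given member of $B$, or a given later state of the shot or its route, with probability at most $Q^{-1/4}$. With probability $1-\tilde O(Q^{-1/4})$, then, the route consists of distinct states with unexposed replies. This gives
$$\mathbb Eh(s)\ge\big(1-\tilde O(Q^{-1/4})\big)/Q.$$

For an upper bound, condition on $s$ and on the replies on a set $Y$ consisting of $B$ and at most $3K$ other states. Hits whose route avoids $Y$ have probability at most $1/Q$. Otherwise, let route state $i$ be the first one in $Y$, say equal to $v$, and put $d=K-i$. Then $w$ must end with the first $d$ letters of $v$, and $i$ unexposed replies must be right.

- If the state is early, Lemma 4.2(i) bounds the probability of the condition on $w$ by $\tilde O(q^{-2d})$. These cases contribute $\tilde O(Q^{-5/4})$ in total.
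- If it is late, then $v$ is one of the at most $3K$ states of $Y\setminus B$, and it determines $i$ and $\zeta$. The condition on $w$ has probability at most $q^{-d}$. These cases contribute at most $3K/(|D_m|Q)$.

So a shot hits with conditional probability at most $(1+O(K^{-5}))/Q$. Applying this to two successive independent shots from $s$ gives
$$\mathbb Eh(s)^2\le\big(1+O(K^{-5})\big)/Q^2.$$

**3. Conclusion.** Call $s$ *bad* if $h(s)<1/(2Q)$. By Chebyshev's inequality, a uniform $s$ is bad with probability $O(K^{-5})$. So w.h.p. at most a fraction $K^{-4}$ of the full states are bad. By Lemma 4.2(ii), the first $2K$ actions of an $\omega$-attempt then lead to a bad state with probability $O(1/K)$, whatever the start state.

From any other state, some $\zeta\in D_m$ is reached with probability at least $1/(2Q)$ by $2K$ random actions followed by the actions of $\zeta$. A further $m$ actions lead from $\zeta$ into $C_\omega$. The last $K$ of these $K+m$ actions are those of a member of $C_\omega$. So the attempt plays all $K+m$ of them with probability at least $q^{-m}/\ell$. This proves the first claim.

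The argument also shows that $C_\omega$ is reachable w.h.p. whenever $|D_m|\ge K^6$. That event has probability bounded away from zero, and it is independent of the replies on $C_\omega$. Those replies follow $\omega$ with probability $q^{-\ell}$. This proves the second claim. □
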